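# TIME-DEPENDENT SHORTEST ROUTES WITH PARKING CONSTRAINTS IN RANDOMIZED TIME $\tilde O((n+K)\,n^{\omega-1}L)$

Claude

*Autonomous unpublished manuscript*

**Summary:** The earliest-arrival problem is considered in a network with $n$ nodes, integer times $0,\dots,T$, time-dependent travel times, and intervals in which parking is forbidden. Suppose that all finite travel times lie in $\{0,\dots,L\}$, and that the travel times and parking rules, known in advance, undergo $K$ single changes. A Monte Carlo algorithm finds the earliest arrival times at all nodes in time $\tilde O((n+K)n^{\omega-1}L)$, where $\omega>2$ is an admissible exponent of matrix multiplication. The horizon $T$ enters only through logarithmic factors, and the first $n$ changes do not raise the bound. An optimal route is also found, at an extra cost depending on its number of arcs. The main tool is a deterministic algorithm for systems of linear recurrences whose equations are exchanged one at a time.

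## Introduction

If a traveller may not park everywhere, reaching a node early can be worse than reaching it late, so one label per node no longer suffices. Halpern/Priess [12] treated constant arc lengths with restrictions on movement and parking. Gaul [11] admitted arbitrary integer travel times, for which a later departure may give an earlier arrival. He solved a dual program by propagating sets of arrival times. His termination argument bounds the number of iterations by a quantity of order $nT$.

With $m$ arcs, a search of the time-expanded network takes time $O((m+n)T)$. See Cai/Kloks/Wong [6] and Dean [9] for algorithms of this kind. Bentert et al. [1] and Brunelli/Viennot [4] handle waiting constraints in temporal graphs in nearly linear and linear time. They require every possible departure to be listed, so an arc that stays open still contributes $T$ items. If the data are given by intervals, the problem is NP-hard for large travel times (see Orda/Rom [17], Zeitz [21], Cauvi/Viennot [8]). It remains to ask how fast it can be solved when the travel times are moderate and the horizon is long.

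One natural approach is algebraic. Between two changes of the network, the numbers of routes obey a linear recurrence with constant coefficients. Such a period can be skipped in $\tilde O(n^\omega L)$ operations by Storjohann's high-order lifting [20], which leads to $\tilde O((K+1)n^\omega L)$ in total.

The closest work on sharing effort between changes is that of Karczmarz/Sankowski [13]. They maintain the Frobenius form of a generic $n\times n$ matrix, and hence access to its powers, in $\tilde O(n^2)$ operations per rank-one update. Van den Brand/Karczmarz/Patel [2] continue this line with structured changes of basis. These are online methods for generic scalar matrices, designed for dynamic distances.

In this paper the amortized cost of a change is reduced to $\tilde O(n^{\omega-1}L)$. By the recent bound on matrix multiplication [16] (see also [15]), this is $\tilde O(n^{5/4+\varepsilon}L)$ for every $\varepsilon>0$.

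| Method | Time |
|---|---|
| time-expanded network | $O((m+n)T)$ |
| skipping each period separately | $\tilde O((K+1)\,n^{\omega}L)$ |
| Theorem 1 | $\tilde O((n+K)\,n^{\omega-1}L)$ |

Several ingredients are borrowed. Recursion on the rows that are about to change comes from matrix inversion with look-ahead (Sankowski/Mucha [19], van den Brand/Nanongkai/Saranurak [3]). Elimination by kernel bases and the grouping of columns by degree come from Zhou/Labahn/Storjohann [22] and Labahn/Neiger/Zhou [14]. Counting modulo a random prime and recovering a path from its midpoint are standard.

The new step is to condense a recurrence *in progress*, together with its history, to the equations that will change. No genericity is needed, the total degree at most doubles, and all intermediate states can be recovered together. To our knowledge the resulting bounds are new both for the route problem and for recurrences.

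## Formulation of the Problem

Let $G(N,A)$ be a directed graph without loops, with $n=\#N\ge2$ and $m=\#A$. Let $T\ge2$ and $L\ge1$. A departure along $(i,j)\in A$ at the integer time $t\in[0,T]$ takes time
$$l_{ij}(t)\in\{0,1,\dots,L\}\cup\{\infty\},$$
where $\infty$ means that the arc is closed. Put $l_{ii}(t)=1$ if parking at $i$ from $t$ to $t+1$ is allowed, and $l_{ii}(t)=\infty$ otherwise.

A *change* is a triple $(i,j,t)$ with $l_{ij}(t)\ne l_{ij}(t-1)$. The input consists of the values $l_{ij}(0)$ and the list of all $K$ changes with their new values. An interval of closure or of forbidden parking contributes at most two changes.

Call $(i,t)$ a *point*. If $l_{ij}(t)<\infty$, call
$$(i,t)\longrightarrow(j,\;t+l_{ij}(t))$$
a *step*. The feasible routes of [11], which may repeat nodes, correspond to the sequences of steps starting at $(p,0)$, where $p$ is the origin. The earliest arrival time at $j$ is
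$$e(j)=\min\{t\le T\mid (j,t)\text{ is reachable from }(p,0)\},\qquad \min\emptyset=\infty. \tag{1}$$

For a destination $q$, the dual program of [11] maximizes $b(q)$ subject to $b(p)=0$ and an upper bound on each $b(j)$. For $j\neq p$ this bound equals $e(j)$ if $e(j)\le T$, and exceeds $T$ otherwise. Thus $b(j)=\min\{e(j),T+1\}$ is feasible, and it is optimal whenever $e(q)\le T$.

Fix $\omega\in(2,3]$ such that a recursive bilinear scheme with rational coefficients multiplies $k\times k$ matrices in $O(k^\omega)$ operations. The exponents over $\mathbb Q$ and $\mathbb C$ agree [5, Ch. 15], so [16] permits every $\omega>9/4$. The proofs below do not depend on that value. Time is measured on a random access machine with logarithmic cost, and $\tilde O$ hides a fixed power of $\log(nLT)$.

**Theorem 1:** *There is a randomized algorithm which, with probability at least $1-1/(nT)$, computes $e(j)$ for all $j\in N$ in time*
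$$\tilde O\big((n+K)\,n^{\omega-1}L\big).$$
*Here $L$ may be replaced by $\frac1n\sum_iL_i$, where $L_i$ is the maximum of $1$ and the finite travel times on arcs leaving $i$.*

**Theorem 2:** *Let $e(q)\le T$. With probability at least $1-1/(nT)$, an optimal route from $p$ to $q$ and its departure times can be found in time*
$$\tilde O\big((n+K+r)\,n^{\omega-1}L\big),$$
*where $r$ is the number of arcs of the route returned, provided all travel times are positive. If zero travel times occur, $\tilde O(rm)$ is to be added.*

## The Solution Procedure

The route problem will be reduced to the following problem over a field $\mathbb F$.

A vector sequence $u$ that vanishes in the distant past is identified with the Laurent series $\sum_tu(t)x^t$. For a polynomial matrix $P$, the symbol $(Pu)(t)$ denotes the coefficient of $x^t$ in $Pu$. The $i$-th unit vector is $\varepsilon_i$. For a vector $d=(d_1,\dots,d_s)$ of nonnegative integers put
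$$\|d\|=\sum_j(d_j+1),\qquad d_*=\max_jd_j .$$
A matrix or row *fits* $d$ if its $j$-th column has degree at most $d_j$ for every $j$. The *$d$-window* of $u$ at time $t$ is the list
$$u_j(t-\nu),\qquad 1\le j\le s,\quad 0\le\nu\le d_j .$$

A *recurrence problem* of size $s$ with $h$ stages consists of:

- integer times $t_0\le t_1\le\dots\le t_h$ and an initial $d$-window $w_0$;
- $s\times s$ matrices $P_0,\dots,P_h$ that fit $d$ and have nonsingular constant terms $P_k(0)$, where $P_k$ differs from $P_{k-1}$ at most in a specified row $i_k$, and only this row is listed in the input;
- a set of stages $k$ with $t_k>t_{k-1}$, which are called *fresh*.

An ordinary stage $k$ starts from the window $w_{k-1}$ at time $t_{k-1}$ and continues the sequence by
$$(P_ku)(t)=0,\qquad t_{k-1}<t\le t_k. \tag{2}$$
A fresh stage starts from the zero window instead, and the right side of (2) at $t=t_{k-1}+1$ is $\varepsilon_{i_k}$. Since $P_k(0)$ is nonsingular, the window $w_k$ at time $t_k$ is uniquely determined in both cases. The task is to compute $w_1,\dots,w_h$.

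**Theorem 3:** *Over any field for which the exponent $\omega>2$ is admissible, the recurrence problem can be solved deterministically with*
$$\tilde O\big((s+h)\,s^{\omega-2}\,\|d\|\big)$$
*field operations. Here $\tilde O$ hides a fixed power of $\log(\|d\|+t_h-t_0+1)$.*

We first describe the connection with routes. Extend each $l_{ij}$ to all integers by repeating its first and last values. The steps then form families $\{(i,t)\to(j,t+l)\mid t\in I\}$, whose intervals $I$ have at most $2K$ finite end points in total. Moreover, $0\le l\le L$, no step joins a point to itself, and two points are joined by at most one step. All these properties persist in the *reversed network*, obtained by reversing the steps and replacing $t$ by $T-t$.

Let $Z_l(t)$ be the $0$–$1$ matrix whose entry $(j,i)$ indicates the step $(i,t-l)\to(j,t)$, and put
$$P^{(t)}=nI-\sum_{l=0}^LZ_l(t)\,x^l .$$
As $t$ runs from $0$ to $T$, the coefficients of $P^{(t)}$ undergo at most $2K$ single alterations. Fix an order among simultaneous ones. Making the alterations one at a time gives a list $\mathcal P$ of at most $2K+1$ matrices. For a *source* $(i,a)$, define $f$ by
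$$f(t)=0\ \ (t<a),\qquad (P^{(a)}f)(a)=\varepsilon_i,\qquad (P^{(t)}f)(t)=0\ \ (a<t\le T). \tag{3}$$

**Lemma 1:** *A random prime $\pi$ with $O(\log(nLT))$ bits can be chosen in time $\tilde O(1)$ so that, with probability at least $1-(nT)^{-2}$, the following holds for both the network and the reversed network.*

*(a) Every $P\in\mathcal P$ has a constant term that is nonsingular over $\mathbb F_\pi$.*

*(b) For all $i,j$ and $0\le a\le t\le T$, the solution of (3) over $\mathbb F_\pi$ has $f_j(t)\ne0$ if and only if $(j,t)$ is reachable from $(i,a)$.*

**Proof:** Work first over $\mathbb Q$. Each constant term has the form $nI-Z$, where $Z$ is a $0$–$1$ matrix with zero diagonal. The row sums of $Z$ are at most $n-1$, so
$$(nI-Z)^{-1}=\sum_{k\ge0}n^{-k-1}Z^k .$$
This inverse is nonnegative and has row sums at most $1$. Its positive entries describe reachability in the graph of $Z$. Also, $\det(nI-Z)$ is a nonzero integer of absolute value at most $(2n)^n$.

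For $t>a$, equation (3) reads
$$f(t)=(nI-Z_0(t))^{-1}\sum_{l\ge1}Z_l(t)f(t-l).$$
Induction on $t$ gives three facts:

- $0\le f_j(t)\le(nL)^{t-a}$;
- $f_j(t)>0$ exactly when $(j,t)$ is reachable from $(i,a)$;
- $f_j(t)\prod_{\tau=a}^t\det(nI-Z_0(\tau))$ is an integer.

Exclude every prime dividing one of the determinants or one of the nonzero integers just described, for any source and either network. Since $K\le n^2T$, this concerns $O(n^2T^2)$ integers, each of absolute value at most $((2n)^nnL)^{T+1}$. Exclude also the finitely many primes dividing denominators of the multiplication scheme.

Altogether $(nLT)^{O(1)}$ primes are excluded, and every other prime satisfies (a) and (b). The interval $[R,2R]$ contains $\Omega(R/\log R)$ primes. It therefore suffices to sample one from this interval, with $R=(nLT)^C$ and a sufficiently large constant $C$. ∎

We now turn to Theorem 3. Two $k\times k$ polynomial matrices of degree less than $\mu$ can be multiplied in $\tilde O(k^\omega\mu)$ operations [7]. We also use the following results of [22, Theorems 3.4, 3.7, 4.1], applied with the shift $(d_j+1)_j$. They are restated in [14, Theorems 2.1, 2.5 and the proof of Proposition 3.3].

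**(A)** Let $Q$ fit $d$ and have $s$ columns and $k\le s$ rows, with $k=\Theta(s)$. In $\tilde O(s^{\omega-1}\|d\|)$ operations one can compute a matrix $X$ whose columns form a basis of the $\mathbb F[x]$-module $\{z\mid Qz=0\}$, such that the numbers
$$d'_c=\max_j\,(d_j+\deg X_{jc})$$
satisfy $\|d'\|\le\|d\|$. Here $\deg0=-\infty$.

**(B)** For this $X$ and any matrix $V$ that fits $d$ and has at most $s$ rows, $VX$ can be computed within the same bound.

Fix an integer $\beta\ge2$ with $\beta^{\omega-2}\ge4$. The algorithm accepts a recurrence problem with $h\le s$.

**Algorithm:**

**Step 1:** If $s<4\beta$, compute the windows one after another by Lemma 4 below, and stop.

**Step 2:** Put $g=\lfloor s/\beta\rfloor-1$, so that $s/(2\beta)\le g\le s/2$. Divide the stages into at most $2\beta$ consecutive blocks of at most $g$ stages each. Treat the blocks in order by 2.1–2.7. For the current block, renumber the stages and translate time so that it starts at $t_0=0$ with matrix $P_0$ and window $w_0$.

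**2.1:** Choose a set $S$ of exactly $g$ row indices that contains all the $i_k$ of the block.

**2.2:** Let $u^-$ be the sequence that has window $w_0$ at time $0$ and is zero elsewhere. For every row $v$ occurring in the block, compute
$$\rho(v)=\sum_{t\ge1}(vu^-)(t)\,x^t,\qquad \hat v=(v,\rho(v)).$$
The extended row $\hat v$ fits $\hat d=(d_1,\dots,d_s,d_*)$. Its last coordinate is given the index $*$.

**2.3:** Let $Q$ consist of the extended rows of $P_0$ with index outside $S$. Apply (A) to $Q$ and $\hat d$, obtaining $X$ and $d'$. Write $X_*$ for the last row of $X$, and $X^\circ$ for its first $s$ rows.

**2.4:** Define matrices $P'_k$ with rows indexed by $S\cup\{*\}$. Row $i\in S$ is $\hat vX$, where $v$ is row $i$ of $P_k$. Row $*$ is $X_*$.

**2.5:** Solve $X(0)\eta=\varepsilon_*$. Let $w'_0$ be the $d'$-window at time $0$ with $y(0)=\eta$ and $y(t)=0$ for $t<0$.

**2.6:** Recursively solve the problem given by $d'$, $w_0'$ and the $P'_k$, with the same times, indices $i_k$ and fresh stages. This gives windows $w'_k$.

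**2.7:** For each $k$, compute the $d$-window of $X^\circ y$ at $t_k$, where $y$ has the window $w'_k$ at $t_k$. If none of the stages $1,\dots,k$ is fresh, add the window of $u^-$ at $t_k$. Output the result as $w_k$.

The next three lemmas establish the correctness and the cost of these operations.

**Lemma 2:** *Steps 2.3–2.5 define a recurrence problem of size $g+1$ with $\|d'\|\le2\|d\|$. Its windows determine the windows of the block as stated in 2.7.*

**Proof:** The rows of $P_0(0)$ are independent, so $Q(0)$ and $Q$ have rank $s-g$. Hence $X$ has $g+1$ columns. By (A), $\|d'\|\le\|\hat d\|\le2\|d\|$. The definition of $d'$ shows that every $P'_k$ fits $d'$. Consecutive matrices differ at most in row $i_k$.

The columns of $X(0)$ are independent. Indeed, suppose $X(0)\xi=0$ for a constant vector $\xi$. Then $X\xi/x$ is a polynomial vector in the kernel of $Q$, so it equals $X\zeta$ for a polynomial vector $\zeta$. This gives $\xi=x\zeta$, and therefore $\xi=0$.

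By counting dimensions, the columns of $X(0)$ form a basis of $\ker Q(0)$. This kernel contains $\varepsilon_*$, because no $\rho(v)$ has a constant term. Thus 2.5 has a solution.

Suppose next that $P'_k(0)\xi=0$. The vector $X(0)\xi$ then has last coordinate zero. It is annihilated by $\hat v(0)$ for every row $v$ of $P_k$: by assumption for the rows in $S$, and by $QX=0$ for the others. Since $P_k(0)$ is nonsingular, $X(0)\xi=0$, and so $\xi=0$. The new problem is therefore well defined.

Cut the block immediately before each fresh stage. Within each resulting part, the windows $w'_k$ belong to a single sequence $y$ that satisfies the equations of the stages in that part. Put $z=X^\circ y$ and $z_*=X_*y$. All the following statements concern times up to the end of the part.

*The part before the first fresh stage.* Here $y(t)=0$ for $t<0$ and $X(0)y(0)=\varepsilon_*$. Thus $z(t)=0$ for $t\le0$, and $z_*(0)=1$. Row $*$ of the recurrence gives $z_*(t)=0$ for $t>0$, so $z_*$ is the series $1$.

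Set $u=u^-+z$. Its window at time $0$ is $w_0$. If $t\ge1$ belongs to stage $k$ and $v$ is a row of $P_k$, then
$$(vu)(t)=\big(vz+\rho(v)z_*\big)(t)=(\hat vXy)(t). \tag{4}$$
The right side vanishes by $QX=0$ for rows outside $S$, and by the recurrence for $y$ for rows in $S$. Hence $u$ solves the original recurrence.

*A part beginning with a fresh stage $k$.* Here $y$, $z$ and $z_*$ vanish up to time $t_{k-1}$. Row $*$ always has right side zero, so $z_*$ vanishes throughout the part. With $u=z$, identity (4) holds again. Since $i_k\in S$, it gives exactly the prescribed right sides, including $\varepsilon_{i_k}$ at time $t_{k-1}+1$.

In both cases, uniqueness shows that $u$ has the required windows. Finally, let $0\le\nu\le d_j$. The value $z_j(t-\nu)$ involves only values $y_c(t-\nu')$ with
$$0\le\nu'\le d_j+\deg X_{jc}\le d'_c .$$
So the $d$-window of $z$ is determined by the $d'$-window of $y$ at the same time. ∎

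**Lemma 3:** *Step 2.7 takes $\tilde O(s^{\omega-1}\|d\|)$ operations for all stages of a block together.*

**Proof:** Translate each given window to time $0$, and set its sequence to zero outside the window. By the end of the preceding proof, this does not affect the required values. There are at most $s$ such sequences.

Put $\mu_0=\lceil2\|d\|/s\rceil$. Assign row $j$ of $X^\circ$ to the class $\alpha$, where $\alpha\ge0$ is least with $d_j+1\le2^\alpha\mu_0$. Classify the columns in the same way using $d'$. Since $\|d\|$ and $\|d'\|$ are at most $s\mu_0$, class $\alpha$ has at most $2s/2^\alpha$ members. In particular there are $O(\log s)$ nonempty classes.

Consider the submatrix with row class $\alpha$ and column class $\gamma$. It is zero unless $\alpha\le\gamma$, because $X_{jc}\ne0$ implies $d_j\le d'_c$. Put
$$\mu=2^\alpha\mu_0,\qquad \kappa=\lceil2s/2^\alpha\rceil .$$
The submatrix has degree less than $2^\gamma\mu_0$, so it can be written as
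$$\sum_{0\le\nu<2^{\gamma-\alpha}}x^{\nu\mu}X_\nu,\qquad \deg X_\nu<\mu .$$
For a sequence $y$, restricted to the coordinates of class $\gamma$, put
$$y^{[\nu]}=\sum_{-2\mu<t\le0}y(t-\nu\mu)\,x^t .$$
Only the coefficients of the product at times $-\mu<t\le0$ are needed. They agree with those of $\sum_\nu X_\nu y^{[\nu]}$.

Place the $X_\nu$ side by side. The resulting matrix has at most $\kappa$ rows and at most $2^{\gamma-\alpha}\cdot2s/2^\gamma\le\kappa$ columns. Stack the $y^{[\nu]}$ to give one column for each sequence, and divide these columns into at most $2^\alpha$ groups of at most $\kappa$. After a shift of exponents, there remain at most $2^\alpha$ products of $\kappa\times\kappa$ matrices of degree less than $2\mu$. They cost
$$\tilde O(2^\alpha\kappa^\omega\mu)=\tilde O\big(2^{\alpha(2-\omega)}s^\omega\mu_0\big)\subseteq\tilde O(s^{\omega-1}\|d\|).$$
Now sum over the $O(\log^2s)$ pairs of classes. Adding the windows of $u^-$ costs $O(s\|d\|)$. ∎

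**Lemma 4:** *If $s<4\beta$, one stage can be computed with $\tilde O(\|d\|)$ operations.*

**Proof:** This is Fiduccia's method [10]. Let the stage run from $0$ to $\tau$ with matrix $P$. Write $u=u^-+z$ as above, with $u^-=0$ if the stage is fresh. In an ordinary stage, $z$ is the power series solving $Pz=-\rho(P)$, where $\rho$ is applied to each row. In a fresh stage it solves $Pz=x\varepsilon_i$ for the specified row $i$.

By Cramer's rule, each $z_j$ is a fraction with denominator $\delta=\det P$, where $\delta(0)\ne0$. Numerator and denominator have degree less than $E=2\|d\|$. As $s$ is bounded, they and the first $2E$ coefficients of $z_j$ can be found in $\tilde O(E)$ operations.

The coefficients of $z_j$ obey the recurrence with characteristic polynomial $\chi(Y)=Y^E\delta(1/Y)$. Put $\theta=\max\{0,\tau-d_*\}$, and compute
$$Y^\theta\bmod\chi=\sum_{k<E}c_kY^k$$
by repeated squaring. Then $z_j(\theta+\nu)=\sum_{k<E}c_kz_j(k+\nu)$ for all $\nu\ge0$. One convolution gives these values for $0\le\nu\le d_*$, and hence the window. ∎

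**Proof of Theorem 3:** Suppose first that $h\le s$. Each recursive call has size $g+1\le s/\beta$ and at most $g$ stages, so the algorithm applies to it. Correctness follows by induction from Lemmas 2 and 4.

In one block, 2.2 concerns at most $2s$ rows and costs $\tilde O(s\|d\|)$. Step 2.3 is covered by (A), since $Q$ has at least $s/2$ rows. Step 2.4 requires at most $2g\le s$ row products and is covered by (B). Step 2.5 costs $\tilde O(s^\omega)$, and $s\le\|d\|$. With Lemma 3, the work of a call outside its recursive calls is therefore $\tilde O(s^{\omega-1}\|d\|)$. By Lemma 4 this also holds for calls that stop in Step 1.

At depth $\nu$ there are at most $(2\beta)^\nu$ calls. Each has size at most $s/\beta^\nu$ and a degree vector of norm at most $2^\nu\|d\|\le s\|d\|$. Up to logarithmic factors, their total work is at most
$$(2\beta)^\nu\,(s/\beta^\nu)^{\omega-1}\,2^\nu\|d\|=(4\beta^{2-\omega})^\nu\,s^{\omega-1}\|d\|\le s^{\omega-1}\|d\| .$$
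The depth is $O(\log s)$, which proves the case $h\le s$. For larger $h$, treat $\lceil h/s\rceil$ consecutive groups of at most $s$ stages. ∎

We return to the network and assume that $\pi$ has the properties of Lemma 1. If it does not, the computation may fail. It is stopped if an operation is undefined or the time bound of Theorem 3 is exceeded.

**Lemma 5:** *Let all $P^{(t)}$ fit $d$. Suppose sources with distinct times in $[0,T]$ are given, together with query times in $[0,T]$, none earlier than the first source. Each query belongs to the last source that is not later than it. Let $J$ be the total number of sources and queries. In time*
$$\tilde O\big((n+K+J)\,n^{\omega-2}\|d\|\big)$$
*one can decide, for every query time $t$, every node $j$ and all $0\le\nu\le d_j$, whether $(j,t-\nu)$ is reachable from the source of that query. The same holds in the reversed network.*

**Proof:** Form a recurrence problem over $\mathbb F_\pi$, starting at time $-1$ with the matrix $P^{(0)}$ and the zero window. There are three kinds of events:

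- a query for time $t$, placed at time $t$;
- an alteration of a coefficient that takes effect at time $t$, placed at time $t-1$;
- a source $(i,t)$, placed at time $t-1$.

Simultaneous events are taken in this order, with the alterations in the order fixed for $\mathcal P$. Each event ends the current stage and begins a new one. The last stage ends at $T$.

An alteration replaces one row. A source $(i,t)$ begins a fresh stage with specified row $i$ and unchanged matrix. This stage is nonempty, since the source is the last event placed at $t-1$. A query reads the window of the stage just ended.

There are $O(K+J+1)$ stages, and all their matrices belong to $\mathcal P$. From each source until the next, the equations are precisely (3). The claim follows from Theorem 3 and Lemma 1. ∎

**Proof of Theorem 1:** For each node $j$, add a node $j'$ at which parking is always allowed, and an arc $(j,j')$ that is always open and has travel time $1$. Extend the horizon to $T+1$. No changes are added. For $0\le t\le T$,
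$$e(j)\le t\iff (j',t+1)\text{ is reachable from }(p,0).$$
Choose a prime for this network by Lemma 1, and take $d_j=L_j$ and $d_{j'}=1$. Then $\|d\|=O(\sum_jL_j)$.

Perform binary searches for all $n$ values $e(j)$ simultaneously. Each of the $O(\log T)$ rounds is one application of Lemma 5, with the single source $(p,0)$ and at most $n$ queries. The total time is
$$\tilde O\Big((n+K)\,n^{\omega-2}\sum_jL_j\Big).$$
Lemma 1 covers all points at once, so choosing the queries adaptively causes no further error. ∎

**Proof of Theorem 2:** Compute $e(q)$, and choose a second prime by Lemma 1 for the original network. The two failure probabilities sum to at most $2(nT)^{-2}\le1/(nT)$. Take $d_j=2L$ for all $j$.

We maintain a route with *gaps*. A gap consists of points $(i,a)$ and $(j,a')$ such that the second is reachable from the first. The intervals $[a,a']$ of different gaps are disjoint. Initially there is one gap, from $(p,0)$ to $(q,e(q))$. In each round, every gap is treated by the first applicable rule.

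(i) If $i=j$ and parking at $i$ is allowed from $a$ to $a'$, close the gap by parking. This includes the case of equal end points, and it is tested by binary search in the list of changes at $i$.

(ii) If $a=a'$, close the gap by a search among the arcs with travel time zero at time $a$. This costs $\tilde O(m+n)$ and never occurs if all travel times are positive.

(iii) Otherwise put $\theta=\lfloor(a+a')/2\rfloor$ and $\theta'=\max\{a,\theta-L+1\}$, and split the gap as follows.

Let $F$ be the set of points reachable from $(i,a)$, and let $B$ be the set of points from which $(j,a')$ is reachable. A query at $\theta$ gives $F$ on the times $[\theta',\theta]$. A query at $T-\theta'$ in the reversed network gives $B$ on the times $[\theta',\theta+L]$. Since the gaps have disjoint intervals, two applications of Lemma 5 serve all gaps of the round.

Let $\tau\le\theta$ be the latest time of a point in $F\cap B$. Every path across the gap has a step from a time at most $\theta$ to a time greater than $\theta$. Hence $\tau\ge\theta'$, and $\tau$ can be read from the windows.

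Follow a path from a point of $F\cap B$ at time $\tau$ to $(j,a')$. Its first step of positive duration starts in $F\cap B$ at time $\tau$ and ends in $B$. By the maximality of $\tau$, any step with these properties ends after $\theta$. Such a step is found by inspecting the steps that leave $F\cap B$ at time $\tau$, at cost $\tilde O(m+n)$. If all travel times are positive, it suffices to inspect a single point, at cost $\tilde O(n)$.

Insert this step into the route. The two remaining gaps have disjoint intervals, and each lasts at most $(a'-a)/2$. Thus there are $O(\log T)$ rounds.

A gap treated by (ii) or (iii) contains at least one arc of the final route, since otherwise (i) would have applied. Each round therefore has at most $r$ such gaps and at most $2r+1$ gaps altogether. Lemma 5 now gives the stated bounds. ∎

It remains to compare these bounds with the earlier ones and to state their limits.

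For $K\ge n$, Theorem 1 saves a factor $n$, up to logarithms, over skipping the periods separately. It improves on time expansion when $(n+K)n^{\omega-1}L$ is below $(m+n)T$ by more than logarithmic factors. For a dense network with $L=1$ and $T\ge n$, this is so even with one change in every time unit: the bounds are then $\tilde O(n^{\omega-1}T)$ and $O(n^2T)$. If most arcs change at most times, time expansion remains preferable.

The factor $L$ cannot be replaced by a power of $\log L$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This follows from the usual reduction from Subset Sum (compare [21]), with no parking and a last arc that is open at only one instant.

For $L=1$ and $K=O(n)$ the bound is $\tilde O(n^\omega)$, and any faster algorithm would detect triangles equally fast. To see this, adapt the construction of Potechin/Shallit [18]. Take four copies of the vertex set $\{1,\dots,k\}$ of a graph, and join consecutive copies according to its edges. Give all arcs length $1$, and allow parking only at $p$. Open the arc from $p$ to the first copy of $v$ only at time $v$. Open the arc from the fourth copy of $v$ to $q$ only at time $v+4$. Then $q$ is reachable by time $k+5$ exactly when the graph has a triangle.

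No matching lower bound is claimed for general $K$ and $L$. The route of Theorem 2 is earliest, but it need not have the fewest arcs among the earliest routes. Randomness is used only in Lemma 1, and whether it can be avoided at the same cost is left open.
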